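# A near-linear time approximation scheme for the two-stage, two-dimensional knapsack problem with arbitrary profits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of packing a most profitable subset of $n$ rectangles in a unit square bin, orthogonally, without rotations and in two stages. Caprara, Lodi and Monaci gave an approximation scheme for profits equal to areas, with a time bound in which the exponent of $n$ is exponential in $1/\varepsilon$. We give a deterministic scheme for *arbitrary* profits that performs $O(n\log n)+2^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}$ arithmetic operations. Under the Exponential Time Hypothesis, the exponent of the second term is optimal up to the factor $\log^3(1/\varepsilon)$, even for profits equal to areas.

*Keywords:* Knapsack problem; Shelf packing; Efficient polynomial time approximation schemes

## 1. Introduction

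The geometric version of the *Knapsack Problem* (KP) asks for a most profitable set of rectangles that can be cut from a rectangular bin. This paper deals with its two-stage variant without rotations, the *Two-Dimensional Shelf Knapsack Problem* (2SKP), in which the bin is cut into horizontal shelves and the shelves are cut into items. Caprara, Lodi and Monaci [1] gave an approximation scheme for profits equal to areas, and left general profits open. In their time bound, the exponent of the number $n$ of items is exponential in $1/\varepsilon$. We give a deterministic scheme for arbitrary profits that performs

$$O(n\log n)+2^{O(\varepsilon^{-1}\log^3(1/\varepsilon))} \tag{1}$$

arithmetic operations. This bound is the main contribution of the paper. Its first term is the cost of sorting the items. The exponent of its second term cannot be lowered to $o(1/\varepsilon)$ unless the Exponential Time Hypothesis (ETH) fails, even in the setting of [1].

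The closest work besides [1] is as follows. Asymptotic schemes for two-stage bin packing appear in [2]. For guillotine packings with any number of stages, Khan et al. [3] gave a pseudo-polynomial scheme. For unrestricted orthogonal packings, there are schemes for profits equal to areas [4] and, in near-linear time, for squares [5]. For general rectangles and profits, Kar et al. [6] obtained the ratio $13/7+\varepsilon$, and showed that any scheme needs time $n^{\Omega(1/\varepsilon)}$ under the $k$-SUM conjecture. None of these results yields (1). When all heights are equal, the 2SKP is the multiple KP with identical capacities. Thus (1) may be compared with the time $2^{O(\varepsilon^{-1}\log^4(1/\varepsilon))}+\mathrm{poly}(n)$ of Jansen's scheme [7] for that one-dimensional problem, which also allows different capacities. Our lower bound is an easy adaptation of the one by Jansen et al. [8] for the multiple KP.

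We use several known ideas. Profits are rounded as in [9]. Sizes are rounded by variants of linear grouping [10], including groups of geometrically growing cardinality (cf. [11]). Keeping the narrowest items of each profit class is a simple form of the representative sets of [12]. The number of distinct shelves is bounded by the exchange argument of Eisenbrand and Shmonin [13]. Grouping intervals by a recursive midpoint and approximating the profile of each group is in the spirit of [14]. Finally, as in [15], we exploit the fact that guesses among polylogarithmically many options are affordable.

### Formal problem definition and notation

The input is a set $N=\{1,\dots,n\}$ of items, where item $j$ has rational *width* $w_j\in(0,1]$, *height* $h_j\in(0,1]$ and *profit* $p_j>0$. For a set or multiset $S$ of items, $w(S)$ and $p(S)$ denote its total width and total profit. A *shelf* is a set $S$ with $w(S)\le1$, and its height is that of its tallest item. A *solution* is a family of disjoint shelves of total height at most 1, and its *value* is their total profit. We write $\mathrm{opt}(N)$ for the maximum value. An approximation scheme receives an *accuracy* $\varepsilon$ and returns a solution of value at least $(1-\varepsilon)\mathrm{opt}(N)$.

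Time is measured in arithmetic operations, including comparisons and integer parts. All numbers that occur have length polynomial in $1/\varepsilon$ and the input length. Logarithms are to base 2. We assume that $q:=1/\varepsilon\ge2$ is an integer, and set

$$\lambda:=\lfloor\log n\rfloor+1,\qquad \Lambda:=q\lambda .$$

A quantity is *small* if it is $\Lambda^{O(1)}$. All hidden constants are absolute. We will use the following small parameters:

$$P:=1+q\lceil\log(qn)\rceil,\qquad T:=1+q\lambda,\qquad g:=8qTP\lambda,$$

$$\ell:=Pg^2,\qquad K:=T(\ell+1)\lambda^2,\qquad E:=K\ell\lambda,\qquad Q:=2^{\lceil\log(4qE)\rceil}.$$

## 2. A quasi-polynomial scheme

This section describes an algorithm that returns a solution of value at least $(1-48\varepsilon)\mathrm{opt}(N)$. Its running time has the required dependence on $\varepsilon$, but is quasi-polynomial in the number of item types. Section 3 obtains (1) by reducing this number.

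Rounding both heights and widths to about $q$ values would leave about $q^2$ kinds of items, which is too many for an enumeration within (1). Instead, we scan the items by increasing height. An item is selected when the scan reaches its height, and is placed when the scan reaches the height of its shelf. In between, only its width matters. We show that, for some near-optimal solution, the items that are waiting can always be described by $O(q\log^2\Lambda)$ widths with their multiplicities. Such a solution is then found by a shortest path computation.

The algorithm is outlined in Fig. 1. Its steps are detailed in Sections 2.1–2.3 and analyzed in Section 2.4.

> **Algorithm BASIC**
>
> **(a) Profit Rounding:** Compute an estimate $B$ of the optimum and round the profits to at most $P$ values. **Comment:** See Lemma 4.
>
> **(b) Grouping:** Round up the sizes so as to form types of identical items, each type having total profit at least $B/g^2$. **Comment:** See Lemma 6.
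>
> **(c) Scan:** Form the shelves from a shortest path in a graph whose vertices describe the waiting items. **Comment:** See Lemma 8.

**Fig. 1.** Outline of the quasi-polynomial scheme.

### 2.1. Step (a): profit rounding

Sort the items by nonincreasing $p_j/(w_jh_j)$. Take the longest prefix of total area at most 1, add the next item if there is one, and let $B$ be the profit of these items. This is the usual upper bound for the KP with areas as weights, so $\mathrm{opt}(N)\le B$. Discard the items of profit less than $\varepsilon B/n$, and round the other profits down to the form $(\varepsilon B/n)(1+\varepsilon)^i$, with $i\ge0$ an integer. Since $p_j\le B$ and $(1+\varepsilon)^q\ge2$, at most $P$ distinct profits remain.

From now on, an instance is a list of *types* $1,\dots,m$ with $h_1\le\dots\le h_m$. Type $j$ consists of $b_j$ identical items of width $w_j$, height $h_j$ and profit $p_j$. The types with a given profit form a *class*. After Step (a), each item is a type by itself. Every instance that we consider has at most $n$ items, at most $P$ classes and optimum at most $B$, and all types in a class have the same multiplicity.

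For a class $c$ with profit $p$ and multiplicity $b$, let $k_c:=\lceil B/(bp)\rceil$. For $0\le a\le t\le m$, let $L(a,t)$ contain, from each class $c$, the $k_c$ narrowest types with index in $(a,t]$, or all of them if there are fewer. Ties in width are broken by index. We write $L(t):=L(0,t)$. These sets always refer to the instance at hand, and they satisfy

$$j\in L(t)\ \text{ and }\ j\le s\le t\quad\Longrightarrow\quad j\in L(s). \tag{2}$$

### 2.2. Step (b): grouping

The *center* of an interval of positive integers is its element divisible by the largest power of 2. It is unique, because a multiple of $2^{v+1}$ lies between any two odd multiples of $2^v$.

In the instance produced by Step (a), the *life* of item $j$ is the set $\{t:j\in L(t)\}$. By (2), it is empty or an interval starting at $j$. A *clique* consists of the items of one class whose lives have a given center $s$. A clique is contained in $L(s)$, so it has at most $\lceil B/p\rceil\le2B/p$ items, where $p$ is the profit of its class.

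For each class, of profit $p$, set $b:=\lceil B/(g^2p)\rceil$. If $b=1$, the class is left unchanged. Otherwise we have

$$B/g^2\le bp\le 2B/g^2. \tag{3}$$

In this case we discard the items with empty life and process each clique of the class as follows.

1. Sort the clique by nondecreasing width and cut it into *columns* of $gb$ consecutive items. Discard the fewer than $gb$ items left over. By (3), there are at most $2g$ columns.
2. Sort each column by index and cut it into $g$ *cells* of $b$ consecutive items.
3. Turn each cell into a type of multiplicity $b$, with the largest width and the largest height found in the cell.

Finally, we renumber the types by nondecreasing height. Every solution of the new instance gives a solution of the old one with the same value. Moreover, $k_c\le g^2$ for every class $c$. We call an instance with this property *reduced*. In a reduced instance $|L(a,t)|\le\ell$, and deleting types leaves the instance reduced.

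### 2.3. Step (c): solution by shortest paths

Consider a reduced instance with $m\ge1$ types (if $m=0$, we return the empty solution). A *box* is a piece of a shelf that is reserved for items of one type. A *stock* is a multiset of boxes, of which only the widths are recorded. Sums and integer multiples of stocks are taken as multisets. Let

$$G:=1+q\lceil\log(QE)\rceil,\qquad D:=1+\lceil\log E\rceil,$$

$$\mathcal W(s):=\{2^iw_j: j\in L(s),\ i=0,\dots,\lambda-1\}.$$

A stock is *elementary* if, for some type $s$ and some power of two $u\le n$, it has at most $G$ distinct widths, all in $\mathcal W(s)$, each with a multiplicity in $\{u,2u,\dots,Q^2Eu\}$. Let $\mathcal F$ be the family of all sums of at most $D$ elementary stocks. Since $G=O(q\log\Lambda)$ and $D=O(\log\Lambda)$,

$$|\mathcal F|\le\bigl(m\lambda\,(\ell\lambda Q^2E+1)^G\bigr)^D= m^{O(\log\Lambda)}\,2^{O(q\log^3\Lambda)}. \tag{4}$$

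Profits are counted in multiples of $\rho:=\varepsilon B/E$. We build a directed graph with vertices $(j,F,v)$, where $0\le j\le m$, $F\in\mathcal F$ and $v\in\{0,\dots,qE\}$. It has the following two kinds of arcs, each present whenever both of its ends are vertices.

- A *filling arc* puts items of type $j$ in a stock $C$ of new boxes and in $e$ shelves of their own, where $e$ is 0 or a power of two not exceeding $2n$. It has length $eh_j$ and goes from $(j-1,F,v)$ to $(j,F+C,v')$, where

$$v':=\min\{qE,\ v+\lfloor \nu p_j/\rho\rfloor\},\qquad \nu:=\min\Bigl\{b_j,\ e\lfloor1/w_j\rfloor+\sum_{x\in C}\lfloor x/w_j\rfloor\Bigr\}.$$

- A *closing arc* forms $\mu$ shelves, each receiving a copy of a nonempty stock $C$ of total width at most 1, where $\mu\le n$ is a power of two. It has length $\mu h_j$ and goes from $(j,F+\mu C,v)$ to $(j,F,v)$, for $j\ge1$.

We find the largest $v$ for which the distance from $(0,\emptyset,0)$ to $(m,\emptyset,v)$ is at most 1, and carry out the operations along a shortest path, using $\nu$ items on each filling arc. When a closing arc with first coordinate $j$ is traversed, all boxes hold items of height at most $h_j$. At the end, every box has been placed. The result is therefore a solution of value at least $v\rho$.

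**Lemma 1.** *Steps (a) and (b) take time $O(n\log n)+\Lambda^{O(1)}$. On a reduced instance with $m\ge1$ types, Step (c) takes time $O(n)+m^{O(\log\Lambda)}2^{O(q\log^3\Lambda)}$.*

**Proof.** The lives are computed in one pass, keeping the $k_c$ narrowest items of each class in a heap. Each center is found in time $O(\lambda)$. The rest of Steps (a) and (b) amounts to listing the $P$ profit values and sorting.

In Step (c), a stock is stored as at most $DG$ widths with their multiplicities. Hence the arcs between two given vertices are found in small time, by trying all $e$ and $\mu$. The graph and the path are thus computed in time polynomial in the bound (4). To write down the solution, only the at most $n$ nonempty boxes and the nonempty shelves are created explicitly, while empty boxes are just counted. □

### 2.4. Proof of approximation guarantee

For a step that changes the instance, $z$ and $z'$ denote the optimum before and after it. No step increases the optimum, so losing a fraction $\varepsilon$ of the value of a solution costs at most $\varepsilon B$. We begin with two tools that are used repeatedly.

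**Lemma 2.** *Consider objects with sizes $x_1\ge\dots\ge x_r>0$ and nonnegative profits. One can delete objects carrying at most a fraction $\varepsilon$ of the total profit so that the sizes $y_1\ge y_2\ge\cdots$ of the survivors have the following properties:*

*(i) $\sum_i y_i+\varepsilon\sum_{i>q}y_i\le\sum_i x_i$;*

*(ii) there are values $\bar y_i\in\{x_1,\dots,x_r\}$ with $y_i\le\bar y_i\le x_i$, of which at most $1+q\log r$ are distinct.*

**Proof.** Cut the list into runs of $q$ consecutive objects, the last one possibly shorter. Delete a least profitable object from each complete run.

A survivor of rank $i>q$ is not in the first run. Every other run has at most $q$ objects, none larger than the object deleted from the preceding run. So $\sum_{i>q}y_i$ is at most $q$ times the deleted size, which gives (i).

The $i$-th survivor has an original position $\sigma(i)\ge i$, so at least $\lfloor(i-1)/q\rfloor$ complete runs precede it. Hence $\sigma(i)\ge i+\lfloor(i-1)/q\rfloor$. Define $j_1:=1$ and $j_{k+1}:=j_k+1+\lfloor j_k/q\rfloor$. The first term $j\ge i$ of this sequence satisfies $j\le i+\lfloor(i-1)/q\rfloor\le\sigma(i)$, and we set $\bar y_i:=x_j$. Since $j_{k+1}\ge(1+\varepsilon)j_k$, at most $1+q\log r$ terms are at most $r$. This gives (ii). □

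**Lemma 3.** *The subintervals of $\{1,\dots,r\}$ that contain a given point have at most $\lfloor\log r\rfloor+1$ distinct centers.*

**Proof.** Suppose that two of these intervals have distinct centers that are odd multiples of the same $2^v$. Their union is an interval, so one of them contains a multiple of $2^{v+1}$, a contradiction. Hence there is at most one center for each $v\in\{0,\dots,\lfloor\log r\rfloor\}$. □

**Lemma 4.** *We have $B\le6\,\mathrm{opt}(N)$. For Step (a), $z'\ge z-2\varepsilon B$.*

**Proof.** Next Fit Decreasing Height packs any set of items in shelves whose total height is at most twice the area plus the largest height [16]. The prefix of area at most 1 therefore fits in shelves of total height at most 3. Assigning these shelves to unit bins by next fit uses at most five bins, since any two consecutive bins hold a height greater than 1. A sixth bin takes the additional item, so $B\le6\,\mathrm{opt}(N)$. Discarding items and rounding profits each cost at most $\varepsilon B$. □

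**Lemma 5.** *Every instance of the form described in Section 2.1, with optimum $z$, has a solution of value at least $z-\varepsilon B$ whose shelves $S$ can be given levels $t(S)\in\{1,\dots,m\}$ such that:*

- *there are at most $T$ distinct levels, and $\sum_S h_{t(S)}\le1$;*
- *each shelf $S$ contains only types in $L(t(S))$.*

**Proof.** Apply Lemma 2(ii) to the at most $n$ nonempty shelves of an optimal solution, with heights as sizes. The level of the $i$-th survivor is the largest $t$ with $h_t=\bar y_i$. This gives the first property, and no type in a shelf exceeds its level.

Suppose that a shelf of level $t$ contains an item of type $j\notin L(t)$, in class $c$. Then $L(t)$ contains $k_c$ types of class $c$, all preceding $j$ in the width order. Their items have total profit at least $B\ge z$, so they cannot all be packed together with the item of type $j$. Replace that item by an unpacked one of them. The value and the levels do not change, and the shelf does not get wider. Each exchange lowers the sum of the ranks of the packed items in the width order, so the process ends. □

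**Lemma 6.** *For Step (b), $z'\ge z-2\varepsilon B$.*

**Proof.** Take the solution of Lemma 5 for the instance before the step. For a level $t$ and a clique of a class with $b\ge2$, let $X$ be the set of items of the clique that lie in shelves of level $t$. The life of each such item contains $t$. By Lemma 3, $X$ is nonempty for at most $TP\lambda$ pairs of a level and a clique. We treat each of these disjoint sets as follows, bounding the losses by (3).

First, delete the items that are in no column. This costs at most $gbp\le2B/g$.

Second, delete the items whose cell contains an index larger than $t$. Such a cell also contains an index at most $t$, so there is at most one in each column. This costs at most $2g\cdot bp\le4B/g$. All remaining items of $X$ have rounded height at most $h_t$.

Third, list the remaining items in the order used to form the columns. Move the $i$-th item to the place of the $(i+gb)$-th, and delete the items for which there is no such place. This costs at most $gbp\le2B/g$. The $(i+gb)$-th item lies in a later column than the $i$-th, so its original width is at least the rounded width of the $i$-th.

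The result is feasible for the rounded sizes. These changes cost at most $TP\lambda\cdot8B/g=\varepsilon B$, in addition to the loss in Lemma 5. □

We now regard shelves as multisets of types. The *top* of a nonempty shelf is the largest type that it contains. A *batch* is a family of $\mu$ identical nonempty shelves, where the *multiplicity* $\mu$ is a power of two.

**Lemma 7.** *Every reduced instance with optimum $z$ has a solution of value at least $z-2\varepsilon B$ such that:*

- *it consists of at most $K$ batches;*
- *each shelf with top $t$ contains only types in $L(t)$;*
- *the heights $H_1\ge H_2\ge\cdots$ of its shelves satisfy*

$$\sum_iH_i+\varepsilon\sum_{i>q}H_i\le1. \tag{5}$$

**Proof.** Apply Lemma 2(i) to the shelves given by Lemma 5, with sizes $h_{t(S)}$. The value is now at least $z-2\varepsilon B$, and (5) holds for these sizes.

Next we argue as in [13]. Fix a level $t$. Encode each of its shelves by a vector in $\mathbb Z^{\ell+1}$ that lists the number of items of each type in $L(t)$ and has last coordinate 1. Among all packings of the same items in the same number of possibly empty shelves, choose one with the fewest distinct vectors.

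The sum of any set of these distinct vectors lies in $\{0,\dots,n\}^{\ell+1}$, which has at most $2^{(\ell+1)\lambda}$ elements. If there were more than $(\ell+1)\lambda$ distinct vectors, two different sets would have the same sum. After their intersection is removed, the sets are disjoint, and both are nonempty because of the last coordinate. We could then repeatedly replace one copy of each vector in the first set by one copy of each vector in the second, until some vector disappears. This contradicts the choice of the packing.

Delete the empty shelves, and split the copies of each vector into at most $\lambda$ batches by binary expansion. This leaves at most $T(\ell+1)\lambda^2=K$ batches. The top of a shelf is at most its level, so (2) gives the second property. Finally, deleting shelves and lowering heights cannot increase the left-hand side of (5). □

**Lemma 8.** *On a reduced instance with optimum $z$, Step (c) returns a solution of value at least $z-4\varepsilon B$.*

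**Proof.** We turn the solution of Lemma 7 into a path in the graph.

*Flows.* In each shelf, split the items of each type into *blocks* whose cardinalities are distinct powers of two. The $\mu$ copies of a block in a batch form a *flow* of multiplicity $\mu$. The *origin* of the flow is the type $j$ of its items, and its *destination* is the top $t$ of the batch. There are at most $K\ell\lambda=E$ flows. By (2), the width of the block belongs to $\mathcal W(s)$ whenever $j\le s\le t$.

Let $R(j)$ be the number of shelves with top at least $j$. A flow with origin $j$ and multiplicity $\mu$ is *minor* if $\mu\le R(j)/Q$, and *major* otherwise.

*Minor flows.* Each block of a minor flow gets a shelf of its own. For such a flow we have $R(j)\ge Q\ge2q$, and $H_i\ge h_j$ for $i\le R(j)$. Therefore

$$\mu h_j\le \frac{R(j)h_j}{Q}\le\frac2Q\sum_{i>q}H_i .$$

Let $e_j$ be the number of blocks in minor flows with origin $j$, rounded up to a power of two if it is positive. Then $e_j\le2n$ and

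$$\sum_je_jh_j\le\frac{4E}{Q}\sum_{i>q}H_i\le\varepsilon\sum_{i>q}H_i. \tag{6}$$

*Major flows.* At most $E$ types occur in the solution. Number them consecutively, in increasing order. In this numbering, each major flow spans an interval from its origin to its destination. We call the type at the center of this interval the center of the flow.

Fix a center $s$. Since $R$ is nonincreasing, every major flow with center $s$, origin $j$ and multiplicity $\mu$ satisfies

$$R(s)/Q\le R(j)/Q<\mu\le R(s).$$

Let $u_s$ be the least multiplicity of these flows. For each of them,

$$\mu/Q<u_s\le\mu. \tag{7}$$

Order the shelves within each batch, and cut each of these flows into *units* of $u_s$ blocks lying in consecutive shelves. This is possible because all multiplicities are powers of two. By (7), there are at most $QE$ units with center $s$.

Apply Lemma 2(ii) to these units, where the size of a unit is the width of one of its blocks and its profit is the total profit of its blocks. For the $i$-th surviving unit, create $u_s$ boxes of width $\bar y_i$. They are filled with the blocks of this unit, which have width $y_i\le\bar y_i$. They are delivered to the places originally occupied by the $i$-th unit of the full list, which have width $x_i\ge\bar y_i$. The boxes created for $s$ have at most $G$ distinct widths, all in $\mathcal W(s)$. Each is filled with a type at most $s$ and delivered to a batch with top at least $s$. Over all centers, the deleted units have profit at most $\varepsilon B$.

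*The path.* Cut each batch, of multiplicity $\mu$, into *lots* of $\max\{1,\mu/Q\}$ consecutive shelves. By (7), the lot size divides $u_s$ for the center $s$ of each major flow of the batch. So all shelves in a lot receive the same stock, and its total width is at most 1.

For $j=1,\dots,m$, the path first takes the filling arc defined by $e_j$ and by the boxes filled with type $j$. It then takes one closing arc for each lot that receives boxes and belongs to a batch with top $j$. Every box is filled before it is delivered, and the final stock is empty. By (5) and (6), the total length is at most 1.

We check that all stocks along the path belong to $\mathcal F$. Fix a center $s$ and put $u:=\max\{1,u_s/Q\}$. The boxes of a given width created for $s$ enter the stock in multiples of $u_s$. They leave it in multiples of the lot sizes of batches with $\mu\ge u_s$. All these numbers are multiples of $u$. Moreover, at most $QEu_s\le Q^2Eu$ boxes are created for $s$. Hence those currently in the stock form an elementary stock.

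It remains to count the centers represented in the stock at a vertex with first coordinate $j$. We may assume that type $j$ occurs in the solution, since the stock does not change at other types. A box of center $s$ in this stock was filled from a flow with origin at most $j$, and will take a place of a flow with destination at least $j$. Both flows have center $s$. The interval of the first contains $j$ if $j\le s$, and the interval of the second contains $j$ if $j\ge s$. By Lemma 3, at most $D$ centers are represented, so the stock belongs to $\mathcal F$.

*The value.* On the filling arc for type $j$, the number $\nu$ is at least the number of items of type $j$ in minor flows and surviving units. Rounding down to multiples of $\rho$ loses at most $\rho$ for each type that occurs, hence at most $E\rho=\varepsilon B$ in total. The cap on $v$ is harmless because $qE\rho=B\ge z$. The path thus ends with $v\rho\ge z-4\varepsilon B$. □

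By Lemmas 4, 6 and 8, the total loss is at most $8\varepsilon B\le48\varepsilon\,\mathrm{opt}(N)$. Lemma 1, with $m\le n$, now gives the following.

**Theorem 1.** *For the 2SKP with arbitrary profits, BASIC finds a solution of value at least $(1-48\varepsilon)\mathrm{opt}(N)$ in time $n^{O(\log\Lambda)}2^{O(q\log^3\Lambda)}$.*

## 3. Getting near-linear time

The remaining obstacle is the factor $m^{O(\log\Lambda)}$ in Lemma 1. We remove it by selecting $\Lambda^{O(q)}$ types that suffice for a near-optimal solution.

Suppose that the part of some shelf up to type $a$ has already been selected. We look for many substitutes for the rest of the shelf, in consecutive disjoint ranges of types. If enough substitutes appear before we pass the top of the shelf, one of them avoids all the other batches. Otherwise, the search itself certifies that the shelf has little profit beyond some index that we have computed, and we restart from that index. After fewer than $2q$ rounds the remaining profit is negligible.

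Section 3.1 describes and analyzes this selection, and Section 3.2 assembles the scheme. Section 3.3 gives the lower bound.

### 3.1. Structural results

Consider a reduced instance. Given a multiplicity $\mu$ and a width $W\ge0$, a multiset $Z$ of types is *admissible* for a range $(a,t]$ if:

- its types lie in $(a,t]$, and $w(Z)\le W$;
- each type $j$ occurs at most $b_j/\mu$ times;
- at most $k_c$ distinct types of each class $c$ occur.

In particular, an admissible multiset has at most $\ell$ distinct types.

**Lemma 9.** *After $O(n\log n)$ preprocessing, the following query $\mathrm{FIND}(a,\mu,W,\pi)$, with $\pi>0$, can be answered in small time. It returns an index $t\in(a,m+1]$ such that every multiset admissible for $(a,t-1]$ has profit less than $\pi$. If $t\le m$, it also returns a multiset $Z$ admissible for $(a,t]$ with $p(Z)\ge(1-\varepsilon)\pi$.*

**Proof.** Store the types of each class in a balanced tree, ordered by index, that supports range minimum queries on the width order. By repeatedly extracting a minimum and splitting its range, we can list any set $L(a,t)$ in small time.

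To *test* an index $t$, consider the bounded KP with capacity $W$, the types in $L(a,t)$, and at most $\lfloor b_j/\mu\rfloor$ copies of type $j$. A solution within a factor $1-\varepsilon$ of its optimum can be found in time polynomial in $\ell$, $\lambda$ and $q$, by binary splitting and a fully polynomial scheme for the KP [17]. This solution is admissible for $(a,t]$. The test succeeds if its profit is at least $(1-\varepsilon)\pi$.

Any multiset admissible for $(a,t]$ yields a solution of this KP with the same profit. Indeed, in each class we can replace its $i$-th narrowest type by the $i$-th narrowest type in the range, which has the same profit and multiplicity and is no wider. Thus, if the test fails, all multisets admissible for $(a,t]$ have profit less than $\pi$.

The test fails at $a$. If it fails at $m$, return $m+1$. Otherwise use bisection, keeping a failing lower end and a succeeding upper end, to find $t$ such that the test fails at $t-1$ and succeeds at $t$. This does not require the outcomes to be monotone. □

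Let $M:=2\ell K+1$. The selection procedure is shown in Fig. 2. It is run for every possible sequence of guesses, and a type is kept if it is marked in at least one run.

> **Procedure SELECT**
>
> Guess a power of two $\mu\le n$ and a value $\delta=2^i\varepsilon^2B/n\le\varepsilon B$, with $i\ge0$ an integer. Set $a:=0$ and let $A$ be the empty multiset.
>
> **For** $r=2q-1,\,2q-2,\dots,1$:
>
> 1. Guess $Y$, equal to 0 or to $w_j(1+\varepsilon)^i$ with $j\in L(a)$ and $i\in\{0,\dots,q\lambda\}$. Set $W:=1-w(A)-Y$, and end the run if $W<0$.
> 2. Set $t_0:=a$. For $i=1,\dots,M$, call $\mathrm{FIND}(t_{i-1},\mu,W,r\delta)$ to obtain $t_i$. If $t_i=m+1$, go to 3. Otherwise mark the types of the returned multiset $Z_i$.
> 3. Guess one of the indices $t_0,t_1,\dots$ that is at most $m$, and make it the new value of $a$. Mark the types in $L(a)$.
> 4. Guess a multiset of types in $L(a)$ and add it to $A$, keeping $|A|\le q$.

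**Fig. 2.** The selection of the types.

**Lemma 10.** *SELECT takes time $O(n\log n)+\Lambda^{O(q)}$ and keeps $\Lambda^{O(q)}$ types.*

**Proof.** The initial guess, and the guesses in lines 1 and 3 of each of the fewer than $2q$ rounds, have a small number of options. All guesses in line 4 of a run are described together by at most $q$ pairs, each consisting of a round and a position in the current list $L(a)$. This gives at most $(2q\ell+1)^q$ options. Hence there are $\Lambda^{O(q)}$ runs. By Lemma 9, each takes small time and marks a small number of types. □

**Lemma 11.** *For SELECT, $z'\ge z-6\varepsilon B$.*

**Proof.** Start from the solution of Lemma 7. We modify its batches one at a time, without increasing their heights, so that each modified batch uses at most $2\ell$ types, all of them marked. An unmodified batch uses at most $\ell$ types. So fewer than $M$ types are in use at any moment.

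Consider an unmodified batch with multiplicity $\mu$ and top $t^*$. Apply Lemma 2(i) to the items of its shelf, with widths as sizes, and make the same deletions in all $\mu$ copies. This loses at most a fraction $\varepsilon$ of the profit of the batch. The remaining shelf $S$ is nonempty and splits as $S=S_1+S_2$, with

$$|S_1|\le q,\qquad w(S_1)+(1+\varepsilon)w(S_2)\le1. \tag{8}$$

Since $\varepsilon B/n\le p(S)\le B$, one of the values of $\delta$ in Fig. 2 satisfies $q\delta\le p(S)<2q\delta$.

For a multiset $X$, let $X^{\le a}$ and $X^{>a}$ be its parts with types at most $a$ and larger than $a$. We follow a run with the above $\mu$ and $\delta$ in which, at the start of round $r$,

$$a\le t^*,\qquad A=S_1^{\le a},\qquad p(S^{>a})<(r+1)\delta. \tag{9}$$

These conditions hold initially. Suppose that they hold at the start of round $r$. By (2), the types of $S^{\le a}$ lie in $L(a)$, so they are marked.

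If $S_2^{\le a}$ is empty, guess $Y=0$. Otherwise $w(S_2^{\le a})$ lies between $w_j$ and $nw_j$, where $j\in L(a)$ is the widest type in $S_2^{\le a}$. As $(1+\varepsilon)^{q\lambda}>n$, we can guess $Y$ with $w(S_2^{\le a})\le Y\le(1+\varepsilon)w(S_2^{\le a})$. In both cases (8) gives

$$w(S^{>a})\le W\le1-w(S^{\le a}). \tag{10}$$

We distinguish two cases according to the outcome of line 2.

*Case 1: all $M$ calls are made and $t_M\le t^*$.* The $M$ ranges $(t_{i-1},t_i]$ are disjoint, so one of them contains no type currently in use. Replace $S^{>a}$ by the corresponding $Z_i$ in all $\mu$ shelves. Since $Z_i$ is admissible, enough items are available, and the width of each shelf is at most 1 by (10). The new shelf uses at most $2\ell$ types, all marked and none exceeding $t^*$. Its profit falls short of $p(S)$ by at most

$$(r+1)\delta-(1-\varepsilon)r\delta=(1+\varepsilon r)\delta\le3\delta.$$

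This completes the modification of the batch.

*Case 2: otherwise.* Since $t_0\le t^*\le m$, there is an $i\ge0$ with $t_i\le t^*<t_{i+1}$. The multiset $S^{>t_i}$ is admissible for $(t_i,t_{i+1}-1]$: its width is at most $W$ by (10), it is packed $\mu$ times, and its types lie in $L(t^*)$. By Lemma 9, $p(S^{>t_i})<r\delta$. Guess $t_i$ in line 3. In line 4, add to $A$ the items of $S_1$ with types in $(t_0,t_i]$, which lie in $L(t_i)$ by (2). Then (9) holds with $r-1$ in place of $r$.

If Case 1 never occurs, we have $p(S^{>a})<\delta$ after the last round, and we delete $S^{>a}$. The remaining types lie in $L(a)$ and are marked.

As $3\delta\le3\varepsilon p(S)$, every batch loses at most a fraction $4\varepsilon$ of its original profit. Together with the loss in Lemma 7, this gives $6\varepsilon B$. □

### 3.2. The overall algorithm

The final scheme performs Steps (a) and (b), applies SELECT, and runs Step (c) on the types that are kept. These types form a reduced instance, for which the sets $L(t)$ are computed anew.

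**Theorem 2.** *There is a deterministic algorithm that, given a 2SKP instance with $n$ items and arbitrary profits, and an accuracy $\varepsilon\in(0,1/2]$, finds a solution of value at least $(1-\varepsilon)\mathrm{opt}(N)$ in*

$$O(n\log n)+2^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}$$

*arithmetic operations.*

**Proof.** Run the scheme with internal accuracy $1/q$, where $q:=\lceil84/\varepsilon\rceil$. By Lemmas 4, 6, 11 and 8, the loss is at most

$$(2+2+6+4)B/q\le 84\,\mathrm{opt}(N)/q\le\varepsilon\,\mathrm{opt}(N).$$

By Lemma 10, Step (c) is applied to $m=\Lambda^{O(q)}$ types, so $m^{O(\log\Lambda)}=2^{O(q\log^2\Lambda)}$. Lemmas 1 and 10 then bound the total time by

$$O(n\log n)+2^{O(q\log^3\Lambda)}.$$

If $\lambda\le q^2$, then $\Lambda\le q^3$ and the second term is $2^{O(q\log^3q)}$. Otherwise $q<\sqrt\lambda$, and the second term is $2^{O(\sqrt\lambda\log^3\lambda)}=O(2^\lambda)=O(n)$. □

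### 3.3. A lower bound

Let $|I|$ denote the input length. Under the ETH, the subset sum problem with $k$ numbers cannot be solved in time $2^{o(k)}|I|^{O(1)}$ [8]. The same holds for the partition problem, since the standard reduction adds only two numbers. A lower bound for the multiple KP is also derived in [8]. We include a short argument to show that it persists for profits equal to areas.

**Theorem 3.** *Unless the ETH fails, the 2SKP has no approximation scheme with running time $2^{o(1/\varepsilon)}|I|^{O(1)}$, even if all heights are $1/2$ and profits are equal to areas.*

**Proof.** Let $a_1,\dots,a_k$, with $k\ge2$, be positive integers with sum $A$, and put $C:=kA+A/2$. For each $i$, create two items of height $1/2$, with widths $(A+a_i)/C$ and $A/C$. The total width is 2, so all items can be packed if and only if some subset has width exactly 1.

A set of $r$ items has width between $rA/C$ and $(r+1)A/C$. It therefore has width 1 if and only if $r=k$ and the numbers $a_i$ in it sum to $A/2$. Any set of numbers with this sum can be completed to $k$ items by items of width $A/C$. Hence the optimum is 1 exactly when the partition instance is solvable.

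A solution that omits an item has value at most $1-1/(2k+1)$. So a scheme run with $\varepsilon=1/(2k+2)$ decides the partition instance. □

## 4. Conclusions

The 2SKP with arbitrary profits can be approximated within $1-\varepsilon$ at the cost of sorting the items, plus a term that depends only on $\varepsilon$. Under the ETH, the exponent of this term is optimal up to a factor $\log^3(1/\varepsilon)$, and we do not know how much of this factor is needed. Our scan relies on each item having a single height, so the proof does not cover rotations by 90 degrees. We leave open whether bound (1) can be attained in that case.
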